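\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionprime}{Assumption 1$'$}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Etr}{\mathbb{E}_{\mathrm{tr}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Consistency Proof for Generative Neural Jump ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
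\citet{ckt} show that Neural Jump ODEs (NJODEs), trained on irregular and incomplete observations of a path-dependent It\^o process, recover its drift and diffusion coefficients in the limit. Their proof rests on the general convergence theory for NJODEs. We give a short proof that does without this theory. A constant vector field and an affine jump map turn the hidden state into a clock and a list of recent observations, so that only the readout has to approximate anything. Apart from basic stochastic calculus, the proof uses Hornik's approximation theorem and the law of large numbers, once each. It also shows that the sample sizes can be chosen deterministically. For elliptic Markov diffusions, we deduce that the generated paths converge in law to the true process, provided that completely observed grids can occur in the training data. The original hypothesis that cluster points solve the limiting martingale problem is then not needed.
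\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be a $d$-dimensional It\^o process with
\begin{equation}\label{eq:sde}
X_t=x_0+\int_0^t\mu_s(X_{\cdot\wedge s})\dd s+\int_0^t\sigma_s(X_{\cdot\wedge s})\dd W_s,\qquad 0\le t\le T,
\end{equation}
and suppose that independent copies of $X$ are seen at random times, with some coordinates missing. \citet{ckt} train one NJODE to predict $X$ and another to predict its squared increments. Difference quotients of these predictions estimate $\mu$ and $\Sigma=\sigma\sigma^\top$. Their main result (Theorem~4.4) says that the estimates converge in $L^1$ to the conditional expectations of $\mu_t$ and $\Sigma_t$ given the observations. They apply it (Theorem~6.3) to an Euler scheme driven by the estimates. We give a new proof of the main result and then derive the application.

\paragraph{The existing proof}
The original argument uses It\^o's formula to show that the conditional expectations of both targets have square-integrable generalized time derivatives. This allows an appeal to the two convergence theorems of \citet{klt}. These give convergence in a family of pseudo-metrics, which is converted into a bound at a fixed lag by a result of \citet{ahkt}. A short-time expansion finishes the proof. Most of the work lies in the imported theorems.

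\paragraph{A shorter route}
To control an empirical minimizer, it suffices to exhibit one competitor with a small loss. The competitor's ODE need not follow the conditional expectation. We let the ODE run a clock, and we let the jump map push each observation onto a list. Affine maps do both tasks exactly. The optimal prediction is a measurable function of the clock and the list, and the readout approximates this single function. Thus we need no time derivatives, signatures or pseudo-metrics, and no approximation error passes through the ODE or the recurrence. The same step handles the parametrization of the diffusion output as a matrix square.

\subsection{Related Work}
NJODEs were introduced by \citet{hkt}, whose analysis already combines an orthogonal decomposition of the loss with a uniform law of large numbers. We keep these two standard steps. We also keep the classical short-time expansion, which is Lemma~4.6 in \citet{ckt}. All three are proved below. Path dependence was treated with signatures by \citet{knt} and \citet{hkst}. The former remark that the conditional expectation could be approximated directly instead of through its derivative. Closest to our argument is \citet{klt}, who replace signatures by the recurrent structure and use $L^p$ approximation, but still assume a generalized time derivative.

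A shift register followed by a universal readout is a classical device in systems theory and reservoir computing \citep{bc}. Its $L^p$ form for stochastic inputs appears in \citet{go}. Our contribution is to observe that this device, with a clock added, can replace the NJODE approximation theory in the present problem. In Section~\ref{sec:gen} we stop the sampler at its first inaccurate step, an idea familiar from imitation learning \citep{rb}, and conclude with the martingale method of \citet{sv}.

\subsection{Outline of the Work}
Sections~\ref{sec:setting} and~\ref{sec:model} recall the setting and the model. Section~\ref{sec:main} states and proves the main theorem, and Section~\ref{sec:gen} treats the generated paths. The instantaneous estimators of \citet[Section~5]{ckt} use a different loss and are not considered here.

\section{Problem Setting}\label{sec:setting}

\subsection{Process, Observations and Targets}
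We work on a filtered probability space $(\Omega,\F,(\F_t),\P)$ satisfying the usual conditions. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\odot$ for the entrywise product. The norm of a pair is the sum of the two norms.

\begin{assumption}\label{a:1}
$X$ satisfies \eqref{eq:sde}, where $W$ is a Brownian motion and the progressively measurable functionals $\mu,\sigma$ are bounded and jointly continuous.
\end{assumption}

Hence $c_t:=(\mu_t,\Sigma_t)$ is a bounded process with continuous paths, and $\sup_t|X_t|$ has moments of all orders.

Observations are made at stopping times $0=t_0<\dots<t_n\le T$, where $n$ is random. We put $t_k=\infty$ for $k>n$, and processes vanish at time $\infty$. The $\F_{t_k}$-measurable mask $M_k\in\{0,1\}^d$ marks the coordinates seen at $t_k$. The $k$-th observation and the information available after it are
\[
O_k=(M_k\odot X_{t_k},\,t_k,\,M_k),\qquad \A_{t_k}=\boldsymbol\sigma(O_0,\dots,O_k)\subseteq\F_{t_k}.
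\]
Let $\bar X_t$ hold, for each coordinate, the last value observed in $[0,t]$. There are two targets $V$, with masks $M^V$:
\[
V=X,\quad M^X_k=M_k,\qquad\text{and}\qquad V=Z:=(X-\bar X)(X-\bar X)^\top,\quad M^Z_k=M_kM_k^\top .
\]
Note that $M_k^Z\odot Z_{t_k}=0$.

\subsection{Assumptions on the Observation Framework}

\begin{assumption}\label{a:2}
All coordinates are observed at $t_0$. For $k,l\ge1$, the mask $M_k$ is independent of $t_l$ and $n$, and each entry of $M_k^V$ equals $1$ with positive probability.\footnote{For $V=Z$, this says that any two coordinates can be seen together. \citet[Proposition~2.4]{ckt} rely on this when they apply the NJODE theory to $Z$. Without it, the corresponding entry of $Z$ does not enter the loss.}
\end{assumption}
\begin{assumption}\label{a:3}
$\E[n]<\infty$.
\end{assumption}
\begin{assumption}\label{a:4}
$X$ is independent of $\Ob:=\boldsymbol\sigma(n,(t_k,M_k)_{k\ge0})$.
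\end{assumption}

Put $\Ob_k=\boldsymbol\sigma(t_l,M_l:l\le k)$. Knowing the future observation pattern does not improve a prediction. Precisely, if $\Ob_k\subseteq\B\subseteq\Ob$ and $Y$ is integrable and $\boldsymbol\sigma(X)\vee\B$-measurable, then
\begin{equation}\label{eq:indep}
\E[Y\mid\A_{t_k}\vee\Ob]=\E[Y\mid\A_{t_k}\vee\B].
\end{equation}
Indeed, call the right side $Y'$, and let $h$ and $w$ be bounded and measurable for $\A_{t_k}$ and $\Ob$, respectively. Assumption~\ref{a:4} gives $\E[w\mid\boldsymbol\sigma(X)\vee\B]=\E[w\mid\B]$, so $\E[wh(Y-Y')]=\E[\E[w\mid\B]\,h\,(Y-Y')]=0$.

\section{The Neural Jump ODE Model}\label{sec:model}

At $t_k$ the model receives an $\A_{t_k}$-measurable input $U_k$ that contains $O_k$.\footnote{In \citet{hkst} the observations enter through a truncated signature. Its first level gives, up to an affine map, the last observed values, the time and the coordinatewise observation counts. These vectors are nonzero and generate the same $\sigma$-algebras, so they can serve as the $O_k$ below.} Starting from $H_{0-}=0$, the hidden state follows
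\[
H_{t_k}=\rho(H_{t_k-},t_k,U_k),\qquad \dot H_t=f(H_t,t,t_k,U_k)\quad\text{for }t_k<t<t_{k+1}.
\]
Each target has its own model. The output $\eta^\theta$ is $G^\theta=g(H)$ for $V=X$, and $S^\theta=g(H)g(H)^\top$ with $g(H)\in\R^{d\times d}$ for $V=Z$. We write $\eta^\theta_{t_k,h}$ for the output at time $t_k+h$ when no observation after $t_k$ is supplied.

As in \citet{hkst}, $f,\rho,g$ are feedforward networks with a Lipschitz, non-affine activation $\phi$, and affine maps count as networks. The outputs of $f$ and $\rho$, and optionally that of $g$, are projected onto balls with trainable radii. The set $\Theta_m$ consists of the parameters $\theta$ whose widths, depths and norms, radii included, are at most $m$. These sets are compact and increase to the set of all parameters. The loss is
\[
\Psi_V(\theta)=\E\Big[\frac1n\sum_{k=1}^n\Big(\big|M^V_k\odot(V_{t_k}-\eta^\theta_{t_k})\big|+\big|M^V_k\odot(V_{t_k-}-\eta^\theta_{t_k-})\big|\Big)^2\Big],
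\]
where an empty average is $0$. Its empirical version $\hat\Psi_{V,N}$ uses the first $N$ members of an i.i.d.\ training sequence. Let $\theta^{\min}_{m,N}$ be any measurable choice of minimizers of $\hat\Psi_{V,N}$ over $\Theta_m$; one symbol denotes the parameters of both models. Throughout, $\E$ integrates over a fresh sample with $\theta$ held fixed, and $\Etr$ integrates over the training data.

\section{Theoretical Guarantees for the Coefficient Estimates}\label{sec:main}

For a step size $\delta>0$, the estimators are
\[
\hat\mu^{\delta,\theta}_{t_k}=\frac{G^\theta_{t_k,\delta}-G^\theta_{t_k,0}}{\delta},\qquad
\hat\Sigma^{\delta,\theta}_{t_k}=\frac{S^\theta_{t_k,\delta}}{\delta},\qquad
\hat c^{\,\delta,\theta}_{t_k}=\big(\hat\mu^{\delta,\theta}_{t_k},\hat\Sigma^{\delta,\theta}_{t_k}\big).
\]
\citet[Section~4]{ckt} allow a known state $X_t$ to take the place of $G^\theta_{t,0}$. We use this convention at $t_0$, where the loss has no term, so $G^\theta_{0,0}=x_0$. At later times our proof covers either choice.

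\begin{assumption}\label{a:5}
There are $\delta_i\downarrow0$ and $p_i>0$ such that $\P(t_{k+1}=t_k+\delta_i\mid\A_{t_k})\ge p_i$ on the event $I_{k,i}:=\{t_k+\delta_i\le T\}$, for all $k$ and $i$.
\end{assumption}

Call an index $k\ge0$ \emph{admissible} if there are constants $q_{k,i}\in(0,1]$ such that, for all $i$, both targets and every entry $a$,
\begin{equation}\label{eq:adm}
\P\big(t_{k+1}=t_k+\delta_i,\ M^V_{k+1,a}=1\,\big|\,\A_{t_k}\big)\ge q_{k,i}\quad\text{on }I_{k,i}.
\end{equation}
Since $\A_0$ is trivial, Assumptions~\ref{a:2} and~\ref{a:5} make $k=0$ admissible. Every $k$ is admissible in the usual situation where each mask is independent of the family of all observation times and earlier masks.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:1}--\ref{a:5}, there are deterministic sequences $(m_i)$ and $(N_i)$ such that $\theta_i=\theta^{\min}_{m_i,N_i}$ satisfies, for every admissible $k$,
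\begin{equation}\label{eq:main}
\E\Big[\1_{I_{k,i}}\Big|(M^X_k,M^Z_k)\odot\Big(\hat c^{\,\delta_i,\theta_i}_{t_k}-\E[c_{t_k}\mid\A_{t_k}]\Big)\Big|\Big]\xrightarrow[i\to\infty]{}0 .
\end{equation}
The convergence holds for almost every training sequence, and also in mean over the training data.
\end{theorem}

\begin{cor}[{\citealp[Theorem~4.4]{ckt}}]\label{cor:ckt}
In the same setting, let $t\in[0,T)$ satisfy $t=t_k$ almost surely for some $k$, so that $\A_t=\A_{t_k}$. Then
\[
\E\big|\hat\mu^{\delta_i,\theta_i}_t-\E[\mu_t\mid\A_t]\big|\to0
\qquad\text{and}\qquad
\E\big|\hat\Sigma^{\delta_i,\theta_i}_t-\E[\Sigma_t\mid\A_t]\big|\to0 .
\]
\end{cor}
\begin{proof}
For $k\ge1$, Assumption~\ref{a:5} gives $\P(t_k=k\delta_i)\ge p_i^k>0$ for all large $i$, so $t_k$ is not deterministic. Hence $k=0$. This index is admissible and its masks are full.
\end{proof}

Theorem~\ref{thm:main} also covers the later, random observation times, with arbitrary gaps in the history. In particular, one may restrict \eqref{eq:main} to an event $\{t_k=t\}$. Remark~\ref{rem:hidden} shows that the current masks cannot be omitted at those times.

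The proof uses two lemmas. For a target $V$ and a random sequence $y=(y_k)_{k\ge1}$, put
\[
\|y\|^2=\E\Big[\frac1n\sum_{k=1}^n|M_k^V\odot y_k|^2\Big].
\]
Write $V^+=(V_{t_k})_k$ and $V^-=(V_{t_k-})_k$, and define $\eta^\pm$ likewise. The optimal prediction and the error of the model are
\[
\hat V_k=\E[V_{t_k-}\mid\A_{t_{k-1}}\vee\Ob],\qquad e_V(\theta)=\|V^+-\eta^+\|+\|\hat V-\eta^-\| .
\]

We use \citet[Theorem~1]{hornik}: networks with one hidden layer and a continuous, bounded, nonconstant activation are dense in $L^p(\nu)$, for $1\le p<\infty$ and every finite measure $\nu$ on a Euclidean space. The function $\phi(\cdot+h)-\phi$ is such an activation for some $h$, because $\phi$ is Lipschitz and not affine. So the \emph{bounded} networks with activation $\phi$ are dense in $L^p(\nu)$.

\begin{lemma}\label{lem:approx}
For both targets, $\inf_\theta e_V(\theta)=0$.
\end{lemma}
\begin{proof}
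Record the time and the observations, newest first:
\[
\xi_t=(t,O_k,O_{k-1},\dots,O_0,0,0,\dots)\in\R^\N\qquad\text{for }t_k\le t<t_{k+1}.
\]
By \eqref{eq:indep} with $\B=\Ob_{k-1}\vee\boldsymbol\sigma(t_k)$, the prediction $\hat V_k$ is a Borel function of $\xi_{t_k-}$ on $\{k\le n\}$. Also, $M^V_k\odot V_{t_k}$ is a Borel function of $\xi_{t_k}$. The states $\xi_{t_1-},\xi_{t_1},\xi_{t_2-},\dots$ lie in disjoint Borel sets: count the nonzero blocks, and check whether the clock equals the newest time stamp. Hence a single Borel function $F$ satisfies
\[
F(\xi_{t_k-})=\hat V_k,\qquad F(\xi_{t_k})=M_k^V\odot V_{t_k}\qquad(1\le k\le n).
\]
For $V=X$ put $R=F$. For $V=Z$ we may take $F$ positive semi-definite, and we put $R=F^{1/2}$. By Jensen's inequality, $R\in L^4(\nu)$ for the finite measure
\[
\nu(A)=\E\Big[\frac1n\sum_{k=1}^n\big(\1_A(\xi_{t_k-})+\1_A(\xi_{t_k})\big)\Big].
\]
Functions of finitely many coordinates are dense in $L^4(\nu)$, by martingale convergence. By Hornik's theorem, $R$ is therefore an $L^4(\nu)$-limit of bounded networks $g$, each of which reads only the clock and a finite number $\ell$ of blocks. For $V=Z$, the Cauchy--Schwarz inequality gives $gg^\top\to F$ in $L^2(\nu)$. So the output $g(\xi)$, respectively $g(\xi)g(\xi)^\top$, has an arbitrarily small error $e_V$.

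Fix such a $g$. The coordinates of $\xi$ that it reads are exactly the hidden state produced by the affine maps
\[
f\equiv(1,0,\dots,0),\qquad \rho\big((s,o_1,\dots,o_\ell),t_k,U_k\big)=(t_k,O_k,o_1,\dots,o_{\ell-1}).
\]
On each sample this state is bounded, so the projections are inactive once their radii are large enough. Let the radii tend to infinity. Since $g$ is bounded, dominated convergence completes the proof.
\end{proof}

\begin{lemma}\label{lem:erm}
For both targets, $\lim_{m\to\infty}\limsup_{N\to\infty}\Etr\big[e_V(\theta^{\min}_{m,N})^2\big]=0$.
\end{lemma}
\begin{proof}
Put $v=\|V^--\hat V\|$. The weight $\1_{\{k\le n\}}M^V_k/n$ and the output $\eta_{t_k-}$ are $\A_{t_{k-1}}\vee\Ob$-measurable, so $\|V^--\eta^-\|^2=v^2+\|\hat V-\eta^-\|^2$. Using $(a+b)^2\ge a^2+b^2$ for the lower bound and Minkowski's inequality for the upper bound, we get
\begin{equation}\label{eq:sandwich}
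v^2+\tfrac12e_V(\theta)^2\le\Psi_V(\theta)\le\big(v+e_V(\theta)\big)^2 .
\end{equation}
The lower bound and the minimizing property give
\[
\tfrac12e_V(\theta^{\min}_{m,N})^2\le\Big(\inf_{\Theta_m}\Psi_V-v^2\Big)+2\sup_{\Theta_m}\big|\hat\Psi_{V,N}-\Psi_V\big| .
\]
The first term tends to $0$ as $m\to\infty$, by the upper bound in \eqref{eq:sandwich} and Lemma~\ref{lem:approx}.

Now fix $m$. The loss of one sample is continuous in $\theta$, by continuous dependence of Lipschitz ODEs on their parameters. It is at most $C_m(1+\sup_t|V_t|^2)$, because $|H_t|\le m(1+T)$. It is thus an integrable random element of $C(\Theta_m)$. Averages of i.i.d.\ integrable elements of a separable Banach space converge to their mean almost surely \citep[Corollary~7.10]{lt}, hence in $L^1$ by uniform integrability. So the second term tends to $0$ in mean as $N\to\infty$.
\end{proof}

Put $r(\theta)=\E[n]^{1/2}\big(e_X(\theta)+e_Z(\theta)\big)$. The Cauchy--Schwarz inequality removes the weight $1/n$: for all $k\ge1$,
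\begin{equation}\label{eq:cs}
\E\big[\1_{\{k\le n\}}|M^V_k\odot(\eta^\theta_{t_k-}-\hat V_k)|\big]\le r(\theta),\qquad
\E\big[\1_{\{k\le n\}}|M_k\odot(G^\theta_{t_k,0}-X_{t_k})|\big]\le r(\theta).
\end{equation}
Given any tolerances $\varepsilon_i>0$, Lemma~\ref{lem:erm} provides deterministic $m_i,N_i$ with $\Etr[r(\theta_i)]\le2^{-i}\varepsilon_i$. Summing over $i$ shows that
\begin{equation}\label{eq:tol}
r(\theta_i)/\varepsilon_i\to0\quad\text{almost surely and in mean.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s$ be a stopping time. On $\{s+\delta\le T\}$, put $\Delta=X_{s+\delta}-X_s$ and $Q^\delta_s=\delta^{-1}(\Delta,\Delta\Delta^\top)$. The drift part of $\Delta$ is $O(\delta)$. Given $\F_s$, its martingale part has mean zero and second moment $\E[\int_s^{s+\delta}\Sigma_u\dd u\mid\F_s]=O(\delta)$, by It\^o's isometry. Expanding the product gives
\begin{equation}\label{eq:short}
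\E[Q^\delta_s\mid\F_s]=\E\Big[\frac1\delta\int_s^{s+\delta}c_u\dd u\,\Big|\,\F_s\Big]+O(\sqrt\delta),
\end{equation}
with a constant depending only on $T$ and the bounds on $\mu,\sigma$.

Fix an admissible $k$, put $\delta=\delta_i$, and work on $I=I_{k,i}$. Let $V_{t_k,\delta}$ be the value that $V$ would take at $t_k+\delta$ if there were no observation after $t_k$. The difference $D=\eta^\theta_{t_k,\delta}-\E[V_{t_k,\delta}\mid\A_{t_k}]$ is $\A_{t_k}$-measurable. By \eqref{eq:indep} with $\B=\Ob_k$, it equals $\eta^\theta_{t_{k+1}-}-\hat V_{k+1}$ on the event $\{t_{k+1}=t_k+\delta\}\in\Ob$. So \eqref{eq:adm} and \eqref{eq:cs} give, for every entry $a$,
\begin{equation}\label{eq:lag}
q_{k,i}\,\E\big[\1_I|D_a|\big]\le\E\big[\1_I\,\1_{\{t_{k+1}=t_k+\delta\}}M^V_{k+1,a}|D_a|\big]\le r(\theta).
\end{equation}
In the entries observed at $t_k$, the state $X_{t_k}$ is $\A_{t_k}$-measurable and $Z_{t_k,\delta}=\Delta\Delta^\top$, where $s=t_k$. In those entries, \eqref{eq:lag} and the second bound of \eqref{eq:cs} therefore compare $\hat c^{\,\delta,\theta}_{t_k}$ with $\E[Q^\delta_{t_k}\mid\A_{t_k}]$. (For $k=0$, that second bound is trivial.) Conditioning \eqref{eq:short} on $\A_{t_k}$, we conclude that the expectation in \eqref{eq:main} is at most
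\[
\frac{(d^2+d+1)\,r(\theta_i)}{q_{k,i}\,\delta_i}+\E\Big[\sup_{|u-u'|\le\delta_i}|c_u-c_{u'}|\Big]+O(\sqrt{\delta_i}).
\]
The middle term tends to $0$ by bounded convergence. For the first, apply \eqref{eq:tol} with $\varepsilon_i=\delta_i\min\{q_{l,i}:l\le i\text{ admissible}\}$.
\end{proof}

\begin{rem}[Currently hidden coordinates]\label{rem:hidden}
Without $M_k^Z$, \eqref{eq:main} fails. Let $X$ be a planar Brownian motion, with i.i.d.\ uniform masks independent of the times. On $\{M_{1,1}=0\}$, the $(1,1)$ entry of $\E[Z_{t_1,\delta}\mid\A_{t_1}]$ is $t_1+\delta$. By \eqref{eq:lag}, the estimate of $\Sigma_{11}=1$ is then close to $1+t_1/\delta_i$, which diverges.

The drift can be recovered in all coordinates. Pick $\delta_i'$ from the sequence $(\delta_j)$ with $\delta_i'/\delta_i\to0$, and replace $G^\theta_{t_k,0}$ by $G^\theta_{t_k,\delta_i'}$. The bound \eqref{eq:lag} applies to both lags and all entries, and $\E[X_{t_k+\delta_i'}-X_{t_k}\mid\A_{t_k}]=O(\delta_i')$. With smaller $\varepsilon_i$, the drift part of \eqref{eq:main} then holds without $M_k^X$.
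\end{rem}

\begin{rem}[Outputs that the loss does not see]
The loss contains neither the raw output at time $0$ nor the hidden coordinates of $G^\theta_{t_k,0}$, and we make no claim about them. In line with this, \citet{klt} mask the on-spot term of their pseudo-metric and include $t_0$ in their loss. If $|x_0-G^\theta_{0,0}|^2$ is added to $\Psi_X$, our proof also covers the raw output at time $0$: add a point mass at $\xi_0$ to $\nu$ and set $F(\xi_0)=x_0$.
\end{rem}

\section{The Generative Procedure}\label{sec:gen}

Following \citet{ckt}, we now strengthen Assumption~\ref{a:1}.

\begin{assumptionprime}
The coefficients are bounded continuous functions of $(t,X_t)$. Moreover, $\sigma$ is uniformly H\"older continuous in space, and $\Sigma\succeq2\lambda\,\mathrm{Id}$ for some $\lambda>0$.
\end{assumptionprime}

Write $c_t=c(t,X_t)$. We use two known facts about such diffusions. The martingale problem for $c$ is well posed from every starting point $(s,x)$, and its solution is Markov \citep[Theorem~7.2.1]{sv}. Its transition probabilities have strictly positive Lebesgue densities \citep[Theorem~1.2, applied with $\Sigma^{1/2}$]{mpz}.

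Fix $K>3\max\{\|\mu\|_\infty,\|\Sigma\|_\infty\}$. The sampler with step $\delta$ starts from $\tilde X_0=x_0$. At time $j\delta$, it gives its grid values to the model as complete observations and obtains the estimate $\hat c^{\,\delta,\theta}_{j\delta}=:c^\theta_j(\tilde X_\delta,\dots,\tilde X_{j\delta})$. The entries are clipped to $[-K,K]$, and the clipped matrix is replaced by its positive part if it is indefinite. Until time $(j+1)\delta\wedge T$, the path $\tilde X$ continues as a Brownian motion with this drift and covariance. Let $\tilde X^i$ be the path obtained with $(\delta_i,\theta_i)$.

\subsection{Convergence of the Generated Laws}

The sampler queries the model on the observation pattern
\[
\Gamma_i=\{t_j=j\delta_i\text{ and }M_j=(1,\dots,1)\text{ for all }j\le T/\delta_i\},
\]
so we ask that this pattern can occur in training. By Assumption~\ref{a:5}, it does if observations are complete. It also does if the masks are independent of each other and of the times, and each is full with positive probability.

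\begin{theorem}\label{thm:gen}
Let Assumptions~1$'$ and \ref{a:2}--\ref{a:5} hold, and let $\P(\Gamma_i)>0$ for all $i$. The sequences in Theorem~\ref{thm:main} can be chosen so that, for almost every training sequence, $\tilde X^i$ converges in law to $X$ in $C([0,T];\R^d)$.
\end{theorem}
\begin{proof}
For $s\le T-\delta$, put $c^\delta(s,x)=\E_{s,x}[Q^\delta_s]$. By \eqref{eq:short} and the bound $\E_{s,x}|X_u-x|^2=O(u-s)$, we have $c^\delta-c\to0$ uniformly in $s$ and locally uniformly in $x$. Also by \eqref{eq:short}, for small $\delta$, any estimate within distance $\delta$ of a value of $c^\delta$ is unaffected by clipping and has covariance at least $\lambda\,\mathrm{Id}$.

Fix such a $\delta=\delta_i$. For $0\le j<\lfloor T/\delta\rfloor$, let $\pi_j$ be the law of $(X_\delta,\dots,X_{j\delta})$; for $j=0$ it lives on a one-point space. Define the set of bad histories
\[
B_j=\big\{(x_1,\dots,x_j):|c_j^\theta(x_1,\dots,x_j)-c^\delta(j\delta,x_j)|>\delta\big\}.
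\]
Restrict the expectations in \eqref{eq:cs} to $\Gamma_i$. By Assumption~\ref{a:4} and the Markov property, this gives $\P(\Gamma_i)\int|c^\theta_j-c^\delta(j\delta,x_j)|\dd\pi_j\le3r(\theta)/\delta$. Hence
\[
\pi_j(B_j)\le\frac{3\,r(\theta)}{\delta^2\,\P(\Gamma_i)} .
\]
After a history that is not bad, the next increment of the sampler is Gaussian, with density at most $\varphi(y)=Ce^{-|y|^2/C}$. Here $C$ depends on $\delta,\lambda,K,d$ but not on $\theta$. So the probability that the sampler's \emph{first} bad history occurs at step $j$ is at most
\[
\int_{B_j}\prod_{l=1}^j\varphi(x_l-x_{l-1})\dd x_1\cdots\mathrm{d}x_j .
\]
The integrand defines a finite measure that does not depend on $\theta$. It is absolutely continuous with respect to $\pi_j$, since $\pi_j$ has a positive density. There are finitely many $j$. Thus there is $\varepsilon_i>0$ such that, whenever $r(\theta)\le\varepsilon_i$, the sampler meets a bad history with probability at most $\delta_i$. Apply \eqref{eq:tol} with the smaller of this tolerance and the one used for Theorem~\ref{thm:main}, and fix a training sequence for which the convergence holds.

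The coefficients $\tilde c^{\,i}$ of $\tilde X^i$ are uniformly bounded. Hence $\E|\tilde X^i_t-\tilde X^i_s|^4=O(|t-s|^2)$, and the laws are tight. Fix $t<T$, let $i$ be large, and let $s$ be the last grid point in $[0,t]$. With probability at least $1-\delta_i$, the coefficient $\tilde c^{\,i}_t$ is within $\delta_i$ of $c^{\delta_i}(s,\tilde X^i_s)$. Therefore $\tilde c^{\,i}_t-c(t,\tilde X^i_t)\to0$ in probability, and by boundedness in $L^1(\mathrm{d}t\otimes\mathrm{d}\P)$.

Let $\mathcal L_t=\mu(t,\cdot)\cdot\nabla+\frac12\operatorname{tr}(\Sigma(t,\cdot)\nabla^2)$ and $\psi\in C_c^\infty(\R^d)$. By It\^o's formula, $\psi(\tilde X^i_t)-\int_0^t\mathcal L_u\psi(\tilde X^i_u)\dd u$ is a martingale up to an error that tends to $0$ in $L^1$. It is also a bounded continuous functional of the path. So every cluster point solves the martingale problem for $c$ from $(0,x_0)$, and by uniqueness equals the law of $X$.
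\end{proof}

\begin{rem}[The conditional statement]
Theorem~6.3 of \citet{ckt} does not mention $\Gamma_i$. It assumes instead that a cluster point solves the martingale problem from $x_0$ for limiting coefficients $c^\infty$ with $c^\infty(t,X_t)=c(t,X_t)$ almost everywhere. These are bounded, and the proof there takes them to be uniformly elliptic. In that form, the statement needs no condition on $\Gamma_i$ and follows at once. The set $\{c^\infty\ne c\}$ is Lebesgue-null, because $X_t$ has a positive density for $t>0$. An It\^o process $Y$ with bounded, uniformly elliptic coefficients satisfies $\E\int_0^T|h(t,Y_t)|\dd t\le C\|h\|_{L^{d+1}}$ \citep[Chapter~2]{krylov}, so it spends no time in this set. Every solution for $c^\infty$ is therefore a solution for $c$, and equals the law of $X$.
\end{rem}

\end{document}
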